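# A Short Proof of the Classification of Computable Universal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior is universal for a class of distributions if it dominates each of them up to a constant factor. Hutter determined when such a prior exists for finitely computable, estimable, enumerable, and approximable (semi)measures. The established proof of the two impossibility results uses one diagonalization for discrete semimeasures, another for continuous ones, and a relativization to the halting problem. We replace all three by one explicit sequence of computable measures. Its first member escapes a given estimable semimeasure, and its limit escapes a given approximable one. No oracles or conditional probabilities occur. The existence results are proved as well, so the classification is obtained from the definitions alone. We also derive Hutter's theorem on dense and gappy Bernoulli classes from the inequality of arithmetic and geometric means.

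## 1 Introduction

A Bayesian sequence predictor learns the true distribution $\mu$ whenever its prior $\rho$ satisfies $\rho\ge w\mu$ for some constant $w>0$. Solomonoff's theory of induction [Sol64, Sol78] rests on a prior that has this property for all computable $\mu$. One would like the dominated class to be large and the prior to be easy to compute. The main theorem of Hutter [Hut03, Thm.4] says exactly how far these wishes are compatible, for four notions of computability.

The two existence results in that theorem go back to Levin [ZL70] and Solomonoff [Sol78]. Its new content consists of two impossibility results: an estimable semimeasure cannot dominate all finitely computable measures, and an approximable semimeasure cannot dominate all approximable measures. Each is asserted on the integers and on sequences, which makes four statements.

The simplest proof of all four that we know of is in the journal version [Hut06]. It treats integers and sequences by different diagonal arguments. It then shows that approximability equals estimability with a halting oracle, and relativizes. The recent survey [Ste26, Sec.3.3] also handles the approximable level by relativization.

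The aim of this note is to obtain the four statements from one construction. We use only that a semimeasure tends to zero along a fixed sequence of points, which is true on integers and on sequences alike. We then look for points where the approximation of the prior stays small for $m$ further steps. The choice $m=0$ gives the first impossibility result, and $m\to\infty$ gives the second.

**Contents.** Section 2 fixes the computability concepts. Section 3 states the classification and discusses earlier proofs. Section 4 proves it. Section 5, which is independent of the rest, gives a short proof of the Bernoulli theorem of [Hut03]. Section 6 concludes.

**Notation.** Let $\mathbb N=\{0,1,2,\dots\}$, and let $\mathcal X$ be a finite alphabet containing $0$ and $1$. We write $\mathcal X^*$ for the set of finite strings, $\epsilon$ for the empty string, $x_{1:n}=x_1\dots x_n$, and $x_{<n}=x_{1:n-1}$. The size $|x|$ is the length of $x$ if $x$ is a string, and $x$ itself if $x\in\mathbb N$.

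## 2 Computability Concepts

**Definition 1 (Computable functions).** A function $f$ of integers or strings is

- *finitely computable*, or *recursive*, if it is rational-valued and an algorithm outputs $f(x)$ exactly on input $x$;
- *approximable* if $f(x)=\lim_{t\to\infty}\phi(x,t)$ for some recursive $\phi$;
- *enumerable* if such a $\phi$ can be chosen nondecreasing in $t$;
- *co-enumerable* if such a $\phi$ can be chosen nonincreasing in $t$;
- *estimable* if it is both enumerable and co-enumerable.

Thus recursive $\Rightarrow$ estimable $\Rightarrow$ enumerable $\Rightarrow$ approximable. The first notion demands exact values, so an infinite mixture of recursive measures need not be recursive.

## 3 Universal (Semi)Measures

**Definition 2 ((Semi)measures).** A *continuous semimeasure* is a function $\rho:\mathcal X^*\to[0,1]$ with $\rho(x)\ge\sum_{a\in\mathcal X}\rho(xa)$ for all $x$. It is a *measure* if equality always holds and $\rho(\epsilon)=1$. A *discrete semimeasure* is a function $\rho:\mathbb N\to[0,1]$ with $\sum_x\rho(x)\le1$. It is a *measure* if the sum is $1$.

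We say that $\rho$ *dominates* $\nu$ if there is $w>0$ with $\rho(x)\ge w\nu(x)$ for all $x$. For classes, $\mathcal M_1\succeq\mathcal M_2$ means that a single member of $\mathcal M_1$ dominates every member of $\mathcal M_2$. The classes of measures and semimeasures of computability type $c\in\{comp,est,enum,appr\}$ are written $\mathcal M_c^{msr}$ and $\mathcal M_c^{semi}$, where $comp$ means finitely computable.

**Theorem 3 (Universal (semi)measures [Hut03]).** *In both the discrete and the continuous case:*

- *(o) Every countable class of (semi)measures is dominated by a single (semi)measure.*
- *(i)* $\mathcal M_{enum}^{semi}\succeq\mathcal M_{enum}^{semi}$.
- *(ii)* $\mathcal M_{appr}^{msr}\succeq\mathcal M_{enum}^{semi}$.
- *(iii)* $\mathcal M_{est}^{semi}\not\succeq\mathcal M_{comp}^{msr}$.
- *(iv)* $\mathcal M_{appr}^{semi}\not\succeq\mathcal M_{appr}^{msr}$.

Since enumerable measures are estimable, there are seven classes. The theorem and the inclusions between them decide all 49 comparisons. Namely, $\mathcal M_1\succeq\mathcal M_2$ holds exactly when $\mathcal M_1$ is one of $\mathcal M_{enum}^{semi}$, $\mathcal M_{appr}^{semi}$, $\mathcal M_{appr}^{msr}$ and $\mathcal M_2$ is neither of the last two.

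**Earlier proofs.** The following table shows what is replaced in the proof of (iii) and (iv). The measures $\nu_m$ are defined in (2) below.

| Statement | Proof in [Hut06] | Here |
|---|---|---|
| (iii), discrete | Minimize over dyadic blocks, then reduce estimable to recursive semimeasures by a second construction | $\nu_0$ |
| (iii), continuous | Build an adversarial sequence, in the manner of [Put63], from estimates of conditional probabilities | $\nu_0$ |
| (iv) | Prove both directions of a limit lemma for real functions, then relativize (iii) | $\lim_m\nu_m$ |

There is also a direct proof of (iv) in [Hut05], which has to keep an approximate minimizer from oscillating. This problem does not arise below, because a rejected candidate stays rejected.

Several of our ingredients are known. Giving weight $2^{-n}$ to a point of prior weight at most $4^{-n}$ is a folklore argument against discrete co-enumerable semimeasures; see [BT11]. The strings $0^k1$ are the usual prefix code for the integers. Keeping the first unrefuted candidate is Gold's identification by enumeration [Gol67]. A search over pairs similar to ours occurs in proofs of the limit lemma [Sho59], including [Hut06, Lem.7]. What we add is the single family (2), which proves all four statements directly.

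For (i) we follow Levin's method of stopping an enumeration before its mass exceeds one [ZL70, LV97, Gác21]. For (ii) we add the missing mass back instead of normalizing; compare [BHPS17, Prop.3.5]. In these two parts we have only arranged known constructions to cover both cases at once.

## 4 Proof of Theorem 3

### The impossibility results

Define points $z_k$ and measures $\delta_k$ for $k\in\mathbb N$ as follows.

- In the discrete case, $z_k=k$ and $\delta_k$ is the unit mass at $k$.
- In the continuous case, $z_k=0^k1$. We set $\delta_k(x)=1$ if $x$ is a prefix of $0^k111\dots$, and $\delta_k(x)=0$ otherwise.

In both cases $\delta_k(z_k)=1$, and $\delta_k(x)$ has the same value for all $k>|x|$. Moreover, every semimeasure $\rho$ has $\sum_k\rho(z_k)\le1$, and hence $\rho(z_k)\to0$. For strings this follows by summing $\rho(0^k1)\le\rho(0^k)-\rho(0^{k+1})$. We need not distinguish the two cases any further.

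**The construction.** Let $\rho(x)=\lim_t\phi(x,t)$ be a semimeasure, with $\phi$ recursive. Fix a computable list of all pairs $(k,s)\in\mathbb N^2$. For $n\ge1$ and $m\in\mathbb N\cup\{\infty\}$, take the first pair in the list such that

$$
k\ge n\quad\text{and}\quad\phi(z_k,t)\le4^{-n}\ \text{ for all integers } t \text{ with } s\le t\le s+m, \tag{1}
$$

and call its first entry $k(n,m)$. Such a pair exists: choose $k\ge n$ with $\rho(z_k)<4^{-n}$, and then $s$ large. Define the measures

$$
\nu_m:=\sum_{n=1}^\infty2^{-n}\,\delta_{k(n,m)}. \tag{2}
$$

*The semimeasure $\rho$ does not dominate $\nu_\infty$.* Indeed, for every $n$ and $k=k(n,\infty)$, letting $t\to\infty$ in (1) gives

$$
\rho(z_k)\le4^{-n}\le2^{-n}\nu_\infty(z_k).
$$

*For finite $m$, the value $\nu_m(x)$ is recursive in $(x,m)$.* Indeed, (1) is then decidable, so $k(n,m)$ can be found by search. Since $k(n,m)\ge n$, the terms of (2) with $n>|x|$ contribute exactly $2^{-|x|}\delta_{|x|+1}(x)$ at $x$. Only $|x|$ other terms remain.

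**(iii)** If $\rho$ is estimable, choose $\phi$ nonincreasing in $t$. Then (1) does not depend on $m$, so $\nu_\infty=\nu_0$ is recursive.

**(iv)** For general $\phi$, fix $n$. The pair selected for $m=\infty$ satisfies (1) for every $m$. Each of the finitely many pairs before it violates (1) for all large $m$. Hence $k(n,m)=k(n,\infty)$ for all large $m$. So $\nu_m(x)\to\nu_\infty(x)$ for every $x$, and $\nu_\infty$ is approximable. $\square$

### The existence results

**(o)** Take $\sum_\nu w_\nu\nu$, with positive weights that sum to $1$.

For (i) and (ii) we regard both domains as trees. In $\mathcal X^*$ the children of $x$ are the strings $xa$. To $\mathbb N$ we add a root $\epsilon$, whose children $\epsilon a=a\in\mathbb N$ are leaves. Call $\sigma\ge0$ *superadditive* if $\sigma(x)\ge\sum_a\sigma(xa)$ at every node, the sum being empty at a leaf. A semimeasure on the tree is a superadditive function with $\sigma(\epsilon)\le1$. In the discrete case we extend the given semimeasures by the value $1$ at the root, and delete the root again at the end.

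**(i)** Let $W$ be a finite set of pairs $(x,q)$, each consisting of a node and a rational. There is a least superadditive $\sigma$ with $\sigma(x)\ge q$ for all $(x,q)\in W$. It vanishes outside the finitely many prefixes of nodes occurring in $W$. On these prefixes it is computed, children before parents, by

$$
\sigma(x)=\max\Big(\Big\{\sum_a\sigma(xa)\Big\}\cup\{q:(x,q)\in W\}\Big).
$$

Let $\sigma_{i,t}$ be this function for the set of pairs that the $i$-th Turing machine prints within $t$ steps. Then $0=\sigma_{i,0}\le\sigma_{i,1}\le\cdots$. Put

$$
\xi_m(x):=\sum_{i=1}^m2^{-i}\max\{\sigma_{i,t}(x):\ t\le m,\ \sigma_{i,t}(\epsilon)\le1\}.
$$

Each maximum is attained at the largest admissible $t$, which does not depend on $x$. So $\xi_m$ is a semimeasure, given by a finite table of rationals that can be computed from $m$. It is nondecreasing in $m$, and therefore $\xi:=\lim_m\xi_m$ is an enumerable semimeasure.

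Now let $\nu$ be any enumerable semimeasure, with nondecreasing recursive approximation $\phi$. Some machine $i$ prints exactly the pairs $(x,\phi(x,s))$, for all $x$ and $s$. By minimality $\sigma_{i,t}\le\nu$, so $\sigma_{i,t}(\epsilon)\le1$ for all $t$. Every pair is eventually printed, so $\sigma_{i,t}\to\nu$. Hence $\xi\ge2^{-i}\nu$.

**(ii)** We hand the mass that $\xi$ loses at a node to its child $0$. Set $\mu(\epsilon):=1$, and at every node $x$ that has children set

$$
\mu(xa):=\xi(xa)\quad(a\ne0),\qquad\mu(x0):=\mu(x)-\sum_{a\ne0}\xi(xa).
$$

If $\mu(x)\ge\xi(x)$, then superadditivity gives $\mu(x0)\ge\xi(x0)$. By induction $\mu\ge\xi\ge0$. Thus $\mu$ is a measure that dominates all enumerable semimeasures.

The same recursion with $\xi_m$ in place of $\xi$ yields values $\mu_m(x)$ that are recursive in $(x,m)$. By monotone convergence $\sum_{a\ne0}\xi_m(xa)\to\sum_{a\ne0}\xi(xa)$. So $\mu_m(x)\to\mu(x)$ by induction on the depth of $x$, and $\mu$ is approximable. $\square$

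The proof of (iii) used only an approximation from above. It therefore shows that even a co-enumerable semimeasure, discrete or continuous, cannot dominate all recursive measures. On the other hand, the adversarial sequence of [Hut06] gives a deterministic counterexample in the continuous case, while ours is a mixture. Theorem 3 does not assert that extra property.

## 5 Convergence on Individual Sequences

The second part of [Hut03] asks whether a mixture predicts well on every sequence that is random relative to it. Let $\mathcal X=\{0,1\}$, and let $\mu_\theta$ be the Bernoulli measure with $\mu_\theta(1)=\theta$. For a countable set $\Theta\subset[0,1]$, let now

$$
\xi=\sum_{\gamma\in\Theta}w_\gamma\mu_\gamma,\qquad w_\gamma>0,\qquad\sum_\gamma w_\gamma\le1.
$$

We write $\xi(a|x)=\xi(xa)/\xi(x)$, and likewise for $\mu_\theta$.

**Definition 4 ($\mu/\xi$-random sequences).** A sequence $x_{1:\infty}$ is $\mu/\xi$*-random* if, for some $c\ge1$, all its prefixes $x$ satisfy $\xi(x)\le c\mu(x)$.

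**Theorem 5 (Dense and gappy Bernoulli classes [Hut03, Thm.11]).**

- *(i) If $\Theta$ is dense in $[0,1]$ and $\theta\in\Theta$, then $\xi(x_t|x_{<t})-\mu_\theta(x_t|x_{<t})\to0$ on every $\mu_\theta/\xi$-random sequence.*
- *(ii) If $\Theta\cap[\theta_0,\theta_1]=\{\theta_0,\theta_1\}$ for some $0<\theta_0<\theta_1<1$, then this convergence fails for some $\theta\in\Theta$ and some $\mu_\theta/\xi$-random sequence.*

The proof in [Hut06] works with empirical frequencies and relative entropies. We instead derive both parts from one inequality, which expresses the strict log-concavity of the likelihood. Using concavity to control distant parameters by nearby ones is a standard device in statistics [HP93]. The plan for (ii), a sequence that is random for both ends of the gap, is Hutter's.

**Lemma 6 (Extrapolation).** *Let $\theta,\gamma\in[0,1]$, and let $\alpha$ lie strictly between them. There is $q\in(0,1)$ such that, for all $C\ge1$ and all strings $x$,*

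$$
\mu_\alpha(x)\le C\mu_\theta(x)\quad\Longrightarrow\quad\mu_\gamma(x)\le C^{1/|\alpha-\theta|}\,q^{|x|}\,\mu_\theta(x).
$$

**Proof.** Write $\alpha=\lambda\gamma+(1-\lambda)\theta$, so that $|\alpha-\theta|\le\lambda<1$. For each symbol $a$, the number $\mu_\alpha(a)$ is the corresponding weighted mean of the distinct numbers $\mu_\gamma(a)$ and $\mu_\theta(a)$. Their weighted geometric mean is strictly smaller. So there is $r\in(0,1)$ with $\mu_\gamma(a)^\lambda\mu_\theta(a)^{1-\lambda}\le r\mu_\alpha(a)$ for $a=0,1$. Multiplying along $x$ gives

$$
\mu_\gamma(x)^\lambda\mu_\theta(x)^{1-\lambda}\le r^{|x|}\mu_\alpha(x)\le r^{|x|}C\mu_\theta(x).
$$

Here $\mu_\theta(x)>0$, because $\mu_\alpha(x)>0$. Divide by $\mu_\theta(x)$, raise to the power $1/\lambda$, and take $q=r^{1/\lambda}$. $\square$

**Proof of Theorem 5.** **(i)** Let $x$ run through the prefixes of the random sequence, and fix $\varepsilon>0$. If $\theta<1$, choose $\alpha\in\Theta$ with $\theta<\alpha<\theta+\varepsilon$. Randomness gives $\mu_\alpha(x)\le C\mu_\theta(x)$ with $C=c/w_\alpha$. Lemma 6 and $\xi\ge w_\theta\mu_\theta$ bound the posterior weight above $\theta+\varepsilon$:

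$$
\sum_{\gamma>\theta+\varepsilon}\frac{w_\gamma\mu_\gamma(x)}{\xi(x)}\ \le\ \frac{C^{1/(\alpha-\theta)}}{w_\theta}\sum_{\gamma>\theta+\varepsilon}w_\gamma\,q_\gamma^{|x|}.
$$

Each $q_\gamma$ is less than $1$, so the right side tends to $0$ by dominated convergence. If $\theta=1$, the sum on the left is empty. By symmetry, the posterior weight below $\theta-\varepsilon$ also tends to $0$. Since $\xi(1|x)=1-\xi(0|x)$ is the posterior mean of $\gamma$ and $\varepsilon$ was arbitrary, $\xi(1|x)\to\theta$ and $\xi(0|x)\to1-\theta$.

**(ii)** Let $R(x)=\mu_{\theta_1}(x)/\mu_{\theta_0}(x)$. Starting from $\epsilon$, append $1$ if $R(x)\le1$, and $0$ otherwise. The first move multiplies $R$ by $\theta_1/\theta_0>1$, and the second by $(1-\theta_1)/(1-\theta_0)<1$. So all prefixes $x$ of the resulting sequence satisfy

$$
C^{-1}\le R(x)\le C,\qquad\text{where } C=\max\Big\{\frac{\theta_1}{\theta_0},\frac{1-\theta_0}{1-\theta_1}\Big\}.
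$$

Apply Lemma 6 with $(\theta,\alpha)=(\theta_0,\theta_1)$ for $\gamma>\theta_1$, and with $(\theta,\alpha)=(\theta_1,\theta_0)$ for $\gamma<\theta_0$. With $D=C^{1/(\theta_1-\theta_0)}$ this gives

$$
\mu_\gamma(x)\le D\max\{\mu_{\theta_0}(x),\mu_{\theta_1}(x)\}.
$$

The bound is trivial for $\gamma\in\{\theta_0,\theta_1\}$, so it holds on all of $\Theta$. Hence $\xi(x)\le CD\,\mu_{\theta_j}(x)$ for $j=0,1$, and the sequence is random for both parameters. Their predictions differ by $\theta_1-\theta_0$ at every step, so $\xi$ cannot converge to both. $\square$

## 6 Conclusions

We proved the full classification of computable universal priors from the definitions, for discrete semimeasures and for continuous ones over any finite alphabet with at least two symbols. Its four impossibility statements follow from the one formula (2). They need no property of a semimeasure beyond $\rho(z_k)\to0$. The estimable and approximable cases differ only in whether condition (1) is settled at once or in the limit. Similarly, both halves of the Bernoulli theorem follow from one fact: a bound on the likelihood ratio at one parameter extends to all parameters beyond it.
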